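\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\tilde{O}}

\title{Full-Matrix Conditioning at the Cost of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning Stochastic Gradient Descent (SGD) with a function of the data correlation matrix $C$ can save a factor of the dimension in the number of iterations. However, the conditioner takes quadratic space, and its low-rank sketches rely on fast spectral decay. We show that for linear predictors with convex Lipschitz losses the matrix is not needed. After nearly linear preprocessing, our algorithm has the working memory and expected iteration time of plain SGD, and on \emph{every} training set it attains the guarantee of the full conditioner $C^{1/2}$, all up to logarithmic factors. The same run also attains the guarantee of every concave increasing function of $C$, including $C$ itself, up to an additive term of order $1/T$ after $T$ iterations. This term can be dropped when the eigenvalues decay no faster than $i^{-2}$.
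\end{abstract}

\section{Introduction}
Let $x_1,\ldots,x_m\in\reals^n$, and let $\ell_1,\ldots,\ell_m:\reals^p\to\reals$ be convex and $\rho$-Lipschitz. Our subject is the problem
\begin{equation}\label{eq:problem}
\min_{W\in\reals^{p\times n}} L(W):=\frac1m\sum_{i=1}^m \ell_i(Wx_i)~,
\end{equation}
which covers multiclass logistic regression, support vector machines and least absolute deviations. Let $W^\star$ be a minimizer, put $C=\frac1m\sum_i x_ix_i^\top$, and write $\|W\|_A^2=\tr(WAW^\top)$.

Gonen and Shalev-Shwartz \cite{gs} studied Conditioned SGD, which multiplies each stochastic gradient on the right by $A^{-1}$ for a fixed $A\succ0$. By their Lemma~1, $T$ iterations with a tuned learning rate leave an expected sub-optimality of at most
\begin{equation}\label{eq:benchmark}
\cB_A:=\rho\,\|W^\star\|_A\sqrt{\frac{\tr(A^{-1}C)}{T}}~.
\end{equation}
A good conditioner can make $\cB_A^2$ smaller than $\cB_I^2$ by a factor of $n$ or more. There are two obstacles to using one.

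The first is that the best $A$ depends on $W^\star$. A bound on the spectral norm of $W^\star$ led \cite{gs} to $A=C^{1/2}$. A bound on its Frobenius norm leads to $A=I$, and a bound on the size of the predictions leads to $A=C$.

The second is cost. SGD uses $O(pn)$ memory and $O(pn)$ time per iteration, and a dense conditioner adds $n^2$ to both. The remedy of \cite{gs} is a sketch of rank $k$ plus a multiple of the identity. It adds only $nk$, but it treats all directions outside the sketch alike. Its guarantee is therefore comparable to that of $C^{1/2}$ only under a fast spectral decay assumption. The bounds for later low-rank methods also contain a term for the discarded part of the spectrum.

We address both obstacles with one algorithm. It spends $\tO((m+T)n)$ time on preprocessing. It then performs $T$ iterations of expected time $\tO(pn)$ each, and its working memory is $\tO(pn)$ throughout. With no assumption on the data, its output satisfies
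\begin{equation}\label{eq:intro1}
\bE[L(W_T)]-L(W^\star)\le O(\log T)\cdot\min_{0\le\alpha\le1/2}\cB_{C^\alpha}
\end{equation}
and
\begin{equation}\label{eq:intro2}
\bE[L(W_T)]-L(W^\star)\le O(\log T)\cdot\left(\inf_f\cB_{f(C)}+\frac{\rho\,\|W^\star\|_F\,\tr(C^{1/2})}{T}\right).
\end{equation}
The infimum is over all positive, nondecreasing, concave functions $f$. Like SGD, the algorithm has one scalar parameter to tune. None of the logarithms involves the condition number. The bounds are of interest already for $p=1$, where the whole memory amounts to polylogarithmically many vectors. In Section~\ref{sec:consequences} we give an example in which the total time of the iterations is $\tO(n^2/\epsilon^2)$, while \eqref{eq:benchmark} gives $\Omega(n^3/\epsilon^2)$ for sketched conditioners of every rank.

The idea is to express the inverse of a conditioner as a mixture of $O(\log T)$ resolvents $(C+\lambda I)^{-1}$. A resolvent can be applied to constant accuracy by a momentum method that visits roughly $\tr(C^{1/2})/\sqrt\lambda$ examples. This is expensive when $\lambda$ is small. We therefore apply one random resolvent per iteration, with probability inversely proportional to its cost, to a mini-batch whose size equals that cost. The expected cost of an iteration is then polylogarithmic. Constant accuracy suffices because the solver is linear: its bias only replaces the conditioner by an equivalent one. Finally, we smooth each loss in its own $p$-dimensional argument and accelerate, so that the expensive resolvents affect only the $1/T$ term in \eqref{eq:intro2}.

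After a review of earlier work, Section~\ref{sec:main} states the main theorems and builds the algorithm. Section~\ref{sec:consequences} compares it with sketched conditioning and gives a version of the conditioned gradient that does not use convexity. All proofs appear in Appendix~\ref{app:proofs}.

\subsection{Related work}
Full-matrix AdaGrad \cite{adagrad} and Shampoo \cite{shampoo} learn a conditioner from the gradients. One-sided Shampoo and its relatives \cite{xie,asgo,jiang} are adaptive counterparts of $A=C^{1/2}$, and they store a dense matrix. CompAdaGrad \cite{mehta} conditions fully only inside a subspace. Sketchy \cite{sketchy} and the recent methods of \cite{yang} keep a low-rank sketch, and their bounds depend on the spectral mass that escapes it. Cutkosky and Sarlos \cite{cutkosky} use linear time and memory, and obtain a bound that interpolates between the diagonal and the full-matrix bounds. These methods allow adversarial sequences and benefit from small gradients. Ours does neither. It uses random access to the data and the form of \eqref{eq:problem}, and in return \eqref{eq:intro1} has no residual term.

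Much more is known for the squared loss. Sketched conditioners were combined with variance reduction in \cite{gos}, and a memory-constrained combination of conditioning and momentum is studied in \cite{precmom}. Jain et al.\ \cite{jain} accelerated SGD using linear memory. Yarotsky \cite{yarotsky} showed, for power-law spectra, that many momentum terms at geometrically spaced time scales accelerate it further. Our inner solver is the aggregated momentum method of \cite{aggmo}, and we analyze it through its transfer function, as \cite{yarotsky} does. Derezi\'nski and Sidford \cite{ds} solve regression problems at least as fast as this solver, by storing a chain of sketches with up to $\tO(n^2)$ entries. For us the least-squares solver is a tool. The contribution is the guarantee for arbitrary Lipschitz losses and arbitrary data, against all these conditioners together.

Stochastic linear solvers have been placed inside outer optimization loops in \cite{lissa,leverage}, and \cite{chen} gives a doubly accelerated method for generalized linear prediction. Those guarantees depend on smoothness and strong convexity, which \eqref{eq:problem} need not have.

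We borrow several other techniques. Writing matrix functions as sums of resolvents is classical \cite{hale}. Our outer loop combines smoothing \cite{nesterov} and stochastic acceleration \cite{lan} with the non-uniform sampling of accelerated coordinate descent \cite{nuacdm}, and we use inexact oracles in the sense of \cite{devolder}. The multilevel estimator for the gradient of a Moreau envelope is due to Asi et al.\ \cite{asi}. The preprocessing uses random projections for leverage scores \cite{ss} and a decreasing sequence of ridge parameters \cite{klmms}.

\section{Conditioning and Implicit Conditioning}\label{sec:main}
We count operations on real numbers. The training set is available by read-only random access and is not charged to the working memory. Each $\ell_i$ is given by a deterministic subgradient oracle. The notation $O(\cdot)$ hides universal constants, and $\tO(\cdot)$ also hides powers of $\Lambda:=\log(mnT/\delta)$, where $T\ge2$ and $\delta\in(0,1/2)$ is a failure probability.

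Let $c_1\ge\ldots\ge c_n$ be the eigenvalues of $C$. For convenience we assume $c_n>0$. No bound depends on how small it is. For $\lambda>0$ define
\[
d(\lambda)=\sum_{i=1}^n\frac{c_i}{c_i+\lambda}~,\qquad
N(\lambda)=\sum_{i=1}^n\frac{c_i}{\sqrt{\lambda(c_i+\lambda)}}~.
\]
The first is the usual effective dimension. The second will be the cost of applying $(C+\lambda I)^{-1}$. Both decrease with $\lambda$, and
\begin{equation}\label{eq:dN}
d(\lambda)\le N(\lambda)\le\tr(C^{1/2})/\sqrt\lambda~.
\end{equation}

Call $A=f(C)$ \emph{admissible} if $f:(0,\infty)\to(0,\infty)$ is nondecreasing and $f(c)/c$ is nonincreasing. Every positive nondecreasing concave $f$ qualifies. Call an admissible $A$ \emph{mild} if $f(c)/\sqrt c$ is nonincreasing as well. For instance, $(C+\lambda I)^\alpha$ with $\lambda\ge0$ is admissible for $\alpha\in[0,1]$ and mild for $\alpha\in[0,1/2]$. The first lemma shows that there is little to gain from choosing among admissible conditioners.

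\begin{lemma}\label{lem:universal}
If $A=f(C)$ is admissible, then $c\,d(c)\le f(c)\,\tr(A^{-1}C)$ for all $c>0$. If $A$ is mild, then also $c\,N(c)\le f(c)\,\tr(A^{-1}C)$. Moreover, the conditioner $A^\circ=C\,d(C)$ satisfies $\cB_{A^\circ}\le\sqrt{2(1+\ln n)}\;\cB_A$ for every admissible $A$ and every $W^\star$.
\end{lemma}

Our algorithm imitates $A^\circ$ without forming it. Its error is measured by the matrix $\Theta=\theta(C)$, where
\[
\theta(c)=c\cdot\min\left\{1,\ \frac{d(c)}{T}+\frac{N(c)^2}{T^2}\right\}.
\]

\begin{theorem}\label{thm:main}
For every training set, Algorithm~\ref{alg:pre} succeeds with probability at least $1-\delta$, in time $\tO((m+T)n)$ and memory $\tO(n)$. Given any successful outcome and any $\mu>0$, the output of Algorithm~\ref{alg:main} satisfies, for all $W\in\reals^{p\times n}$,
\[
\bE[L(W_T)]-L(W)\le O\!\left(\frac{\|W\|_\Theta^2}{\mu}+\mu\rho^2\log^2T\right).
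\]
Algorithm~\ref{alg:main} uses $\tO(pn)$ memory. In expectation, each of its $T$ iterations takes $\tO(pn)$ operations and $O(\log^2T)$ subgradient evaluations.
\end{theorem}

Together with Lemma~\ref{lem:universal}, this gives the bounds announced above.

\begin{theorem}\label{thm:all}
In Theorem~\ref{thm:main}, suppose that $W^\star\ne0$ and that $\mu$ is within a constant factor of $\|W^\star\|_\Theta/(\rho\log T)$. Then $\bE[L(W_T)]-L(W^\star)$ is at most each of the following:
\begin{enumerate}
\item $O(\log T)\cdot\cB_A$, for every mild $A$;
\item $O(\log T)\cdot\big(\cB_A+\rho\|W^\star\|_F\,\tr(C^{1/2})/T\big)$, for every admissible $A$;
\item $O(\log T\sqrt{1+\ln n})\cdot\cB_A$, for every admissible $A$, provided that the sequence $i^2c_i$ is nondecreasing.
\end{enumerate}
\end{theorem}

If $W^\star$ has spectral norm at most $\sigma$, then $\cB_{C^{1/2}}\le\sigma\rho\,\tr(C^{1/2})/\sqrt T$. Hence the first part contains, up to $O(\log T)$, the full-conditioner bound of \cite[Theorem 1]{gs}.

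\subsection{One resolvent via momentum}
Let $v\in\reals^n$ be a random vector that we can sample, and let $H=\bE[vv^\top]+\lambda I$. Algorithm~\ref{alg:solve} approximates $H^{-1}g$. For vectors we write $\|z\|_H^2=z^\top Hz$.

\begin{algorithm}[ht]
\caption{Resolvent solver}\label{alg:solve}
\begin{algorithmic}
\STATE \textbf{Input:} $g\in\reals^n$, a sampler for $v$, $\lambda>0$, $\nu\ge1$
\STATE Let $R$ be the least positive integer with $2^R\ge220R^{5/2}\nu$
\STATE Set $\omega=1/(220R^{5/2}\nu)$, \ $\alpha=\omega^2/\lambda$, \ $K=\lceil70R^2/\omega\rceil$, \ $z_0=0$
\STATE Set $\gamma_k=2^{-k}$ and $u_0^k=0$ for $k=0,\ldots,R-1$
\FOR{$t=0,\ldots,K-1$}
\STATE Draw a fresh $v_t$ and set $y_t=v_t(v_t^\top z_t)+\lambda z_t-g$
\STATE $u_{t+1}^k=\big((1-\gamma_k)u_t^k+y_t\big)/(1+\gamma_k)$ for every $k$
\STATE $z_{t+1}=z_t-\alpha\sum_k u_{t+1}^k$
\ENDFOR
\STATE \textbf{Output:} $\bar z=\frac1K\sum_{t<K}z_t$
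\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:solve}
Suppose that $v^\top H^{-1/2}v\le\nu\sqrt\lambda$ almost surely. Then
\[
\bE\|\bar z-H^{-1}g\|_H^2\le\tfrac14\|g\|_{H^{-1}}^2~.
\]
Moreover, $\bE\bar z=Pg$ for a symmetric matrix $P$ that does not depend on $g$ and satisfies $\frac12H^{-1}\preceq P\preceq\frac32H^{-1}$. The algorithm stores $O(\log 2\nu)$ vectors and performs $O(\nu\log^{11/2}2\nu)$ vector operations.
\end{lemma}

We apply the solver to a $p\times n$ matrix row by row.

\subsection{Sampling weights via sketching}
Put $\lambda_j=4^{-j}\tr(C)$ and $H_j=C+\lambda_jI$. The hypothesis of Lemma~\ref{lem:solve} can be enforced on any training set by sampling $x_i$ with probability roughly proportional to $x_i^\top H_j^{-1/2}x_i$. These weights are combinations of ridge leverage scores.

\begin{lemma}\label{lem:dyadic}
For every $j\ge0$, \ $\frac14H_j^{-1/2}\preceq\sum_{l=0}^j\sqrt{\lambda_l}\,H_l^{-1}\preceq6H_j^{-1/2}$.
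\end{lemma}

Algorithm~\ref{alg:pre} uses the solver for $\lambda_j$ to estimate the scores for $\lambda_{j+1}$. As in \cite{gs}, the sketch consists of Gaussian combinations of examples. Here it has only $O(\Lambda)$ rows, because it is used to estimate scalars. Subsamples are stored as indices and weights.

\begin{algorithm}[ht]
\caption{Implicit Conditioning: Preprocessing}\label{alg:pre}
\begin{algorithmic}
\STATE \textbf{Input:} $x_1,\ldots,x_m$, $T$, $\delta$ \qquad \textbf{Output:} $J$ and $(\hat d_j,\hat N_j,\cS_j)_{j=0}^J$
\STATE Let $b=\lceil\kappa\Lambda\rceil$ for a large universal constant $\kappa$, and let $s_0(x)=\|x\|^2/\lambda_0$
\FOR{$j=0,1,\ldots$}
\STATE Set $\hat d_j=\frac1m\sum_is_j(x_i)$, \ $\hat N_j=\sum_{l\le j}2^{j-l}\hat d_l$, \ $r_j(x)=\sum_{l\le j}2^{j-l}s_l(x)$
\STATE Draw $m_j=\lceil b\hat d_j\rceil$ examples independently, with probabilities $\propto s_j(x_i)$
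\STATE Rescale each drawn $x$ to $\tilde x=x\,(\hat d_j/s_j(x))^{1/2}$, and call this subsample $X_j$
\STATE Denote by $C_j$ and $\bar r_j$ the averages of $\tilde x\tilde x^\top$ and $r_j(\tilde x)$ over $X_j$ ($C_j$ is not formed)
\STATE Let $v=\tilde x\,(\bar r_j/r_j(\tilde x))^{1/2}$, with $\tilde x\in X_j$ drawn with probability $\propto r_j(\tilde x)$
\STATE Let $\cS_j$ be Algorithm~\ref{alg:solve} with this $v$, $\lambda=\lambda_j$ and $\nu=6\bar r_j$
\STATE \textbf{if} $\hat N_j\ge T$ \textbf{then} set $J=j$ and stop
\FOR{$a=1,\ldots,b$}
\STATE Set $g=m_j^{-1/2}\sum_{\tilde x\in X_j}\xi_{\tilde x}\tilde x+\sqrt{\lambda_j}\,\xi$, with standard Gaussian $\xi_{\tilde x}\in\reals$, $\xi\in\reals^n$
\STATE Starting at $w_a=0$, repeat $b$ times: $w_a\leftarrow w_a+\cS_j\big(g-(C_j+\lambda_jI)w_a\big)$
\ENDFOR
\STATE Define $s_{j+1}(x)=\frac{24}{b}\sum_a\inner{w_a,x}^2$
\ENDFOR
\end{algorithmic}
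\end{algorithm}

Since $\hat d_0=1$, we have $\hat N_0=1$ and $\hat N_j\ge2^j$. Thus $J\le\lceil\log_2T\rceil$. We say that the preprocessing \emph{succeeds} if the conclusions of the next lemma hold.

\begin{lemma}\label{lem:pre}
With probability at least $1-\delta$, Algorithm~\ref{alg:pre} takes $\tO((m+T)n)$ time and $\tO(n)$ memory, and the following hold for all $j\le J$.
\begin{enumerate}
\item $d(\lambda_j)\le\hat d_j\le108\,d(\lambda_j)$ and $\frac14N(\lambda_j)\le\hat N_j\le648\,N(\lambda_j)$.
\item A call to $\cS_j$ on a $p\times n$ matrix takes $\tO(\hat N_j\,pn)$ time and $\tO(pn)$ memory.
\item There is a symmetric $P_j$ with $\frac13H_j^{-1}\preceq P_j\preceq3H_j^{-1}$ such that, for all $G\in\reals^{p\times n}$,
\[
\bE\,\cS_j(G)=GP_j~,\qquad \bE\|\cS_j(G)\|_{P_j^{-1}}^2\le9\|G\|_{P_j}^2~.
\]
The expectations are over the fresh randomness of one call.
\end{enumerate}
\end{lemma}

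\subsection{Smoothing via subgradients}
Acceleration requires a smooth objective. We use the Moreau envelope
\[
\ell^\mu(a)=\min_u\Big\{\ell(u)+\frac{\|u-a\|^2}{2\mu}\Big\}.
\]
If $\ell$ is convex and $\rho$-Lipschitz, then $\ell^\mu$ is convex, its gradient is $1/\mu$-Lipschitz, and $\ell-\mu\rho^2/2\le\ell^\mu\le\ell$.

To estimate $\nabla\ell^\mu(a)$, set $\bar g_0=0$. For $s\ge1$, let $g_s$ be the oracle's subgradient of $\ell$ at $a-\mu\bar g_{s-1}$, and let $\bar g_s$ be the average of $g_1,\ldots,g_s$. Put $q=\lceil\log_2(16T^2)\rceil$. Following \cite{asi}, draw an integer $k\ge1$ with probability $2^{-k}$ and return
\begin{equation}\label{eq:mlmc}
\hat g=\begin{cases}\bar g_1+2^k(\bar g_{2^k}-\bar g_{2^{k-1}})&\text{if }k\le q,\\ \bar g_1&\text{otherwise.}\end{cases}
\end{equation}
This computation takes place in $\reals^p$ and does not touch $W$.

\begin{lemma}\label{lem:smooth}
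The estimator \eqref{eq:mlmc} uses at most $q+1$ subgradients in expectation, and $\bE\|\hat g\|^2\le52q\rho^2$. With $\epsilon_0=\mu\rho^2/T$, every $a'\in\reals^p$ satisfies
\[
-\epsilon_0\le\ell^\mu(a')-\ell^\mu(a)-\inner{\bE\hat g,a'-a}\le\frac1\mu\|a'-a\|^2+\epsilon_0~.
\]
\end{lemma}

\subsection{Mixing the resolvents via acceleration}
Algorithm~\ref{alg:main} treats the resolvents as accelerated coordinate descent treats blocks of coordinates, although each of them acts on the whole space. The step size $\eta_j$ is reduced at the scales where gradient noise dominates.

\begin{algorithm}[ht]
\caption{Implicitly Conditioned SGD}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $T$, $\mu>0$, and the output of Algorithm~\ref{alg:pre}
\STATE Set $\pi_j=\hat N_j^{-1}\big/\sum_{l\le J}\hat N_l^{-1}$ and $\eta_j=\frac{\mu}{54}\big(1+T\hat d_j/\hat N_j^2\big)^{-1}$ for $j=0,\ldots,J$
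\STATE Set $W_0=Z_0=0$
\FOR{$t=1,\ldots,T$}
\STATE $Y_t=\frac{t-1}{t+1}W_{t-1}+\frac2{t+1}Z_{t-1}$
\STATE Draw $j$ with probability $\pi_j$
\STATE Let $G$ be the average of $\lceil\hat N_j\rceil$ independent copies of $\hat g\,x_i^\top$, where $i$ is uniform and $\hat g$ is the estimator \eqref{eq:mlmc} for $\ell_i$ at $Y_tx_i$
\STATE $\Delta=\eta_j\,\cS_j(G)$, \quad $W_t=Y_t-\Delta$, \quad $Z_t=Z_{t-1}-\frac{t\pi_j}{18}\Delta$
\ENDFOR
\STATE \textbf{Output:} $W_T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Suppose that the preprocessing succeeded, and define $\hat\Theta$ by
\[
\hat\Theta^{-1}=\sum_{j=0}^J\left(\frac{\hat d_j}{T}+\frac{\hat N_j^2}{T^2}\right)^{-1}H_j^{-1}~.
\]
Then $\bE[L(W_T)]-L(U)\le O\big(\|U\|_{\hat\Theta}^2/\mu+\mu\rho^2\log^2T\big)$ for every $U\in\reals^{p\times n}$.
\end{lemma}

Theorem~\ref{thm:main} follows by comparing $\hat\Theta$ with $\Theta$, after removing from $W$ the directions that cannot be learned in $T$ iterations.

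\section{Consequences for Sketching and for Hidden Layers}\label{sec:consequences}

\paragraph{A comparison with sketches of every rank:}
Take $p=\rho=1$ and $c_i=i^{-2}$, and suppose we know only that $\|W^\star\|_C\le1$. By the third part of Theorem~\ref{thm:all} with $A=C$, we reach error $\epsilon$ in $\tO(n/\epsilon^2)$ iterations. Their total expected time is $\tO(n^2/\epsilon^2)$, and the memory is $\tO(n)$.

Now let $A=QBQ^\top+a(I-QQ^\top)$ be any conditioner from the family of \cite{gs}, where $Q$ has $k$ orthonormal columns. Suppose first that $1\le k\le n/4$. The eigenvectors of $C$ with index above $n/2$ span a vector $W^\star$ of length $n/2$ orthogonal to $Q$. It satisfies $\|W^\star\|_C\le1$ and $\|W^\star\|_A^2=an^2/4$. Also, $\tr(A^{-1}C)\ge a^{-1}\sum_{i>k}c_i\ge1/(4ak)$. So \eqref{eq:benchmark} requires $n^2/(16k\epsilon^2)$ iterations. For $k>n/4$ it requires $n/\epsilon^2$ iterations, since $\max_{\|W\|_C\le1}\|W\|_A^2\,\tr(A^{-1}C)\ge n$ for all $A$. At $nk$ operations per iteration, the guaranteed time is $\Omega(n^3/\epsilon^2)$ for every $k$.

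\paragraph{Hidden layers:}
In a neural network, the gradient with respect to an affine layer has the form $D=\frac1m\sum_ig_ix_i^\top$, where $x_i$ is the input of the layer and $g_i$ comes from backpropagation. The update of \cite{gs} uses $g_ix_i^\top C^{-1/2}$, whose second moment in the norm $\|\cdot\|_{C^{1/2}}$ is at most $\rho^2\tr(C^{1/2})$ when $\|g_i\|\le\rho$. Our solvers give a substitute of nearly the same quality, without convexity.

\begin{theorem}\label{thm:layer}
Suppose that the preprocessing succeeded, and let $\tau\ge\tr(C^{1/2})$ be given. There is a matrix $A$ with
\[
\tfrac1{18}(C+\lambda_JI)^{1/2}\preceq A\preceq12(C+\lambda_JI)^{1/2},\qquad\sqrt{\lambda_J}=O(\tau/T),
\]
and the following property. Given access to any $g_1,\ldots,g_m$ of norm at most $\rho$, one can sample a matrix $\Delta$, in expected time $\tO(pn)$ and memory $\tO(pn)$, such that $\bE\Delta=DA^{-1}$ and $\bE\|\Delta\|_A^2=O(\rho^2\tau\log T)$.
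\end{theorem}

The theorem concerns fixed inputs $x_i$. It makes no claim about training all layers jointly.

\paragraph{Scope:}
Reading a constant fraction of the data is unavoidable. Take $m-1$ examples $(1,0)$ with loss $|a-1|$, and hide among them one example $m(1,\pm1)$ with loss $|a|$. Then $L(W^\star)=0$ and $\cB_{C^{1/2}}=O(m^{1/4}/\sqrt T)$. Yet any predictor chosen without seeing the sign has average loss at least $1/2$.

We do not prove that the $1/T$ term in Theorem~\ref{thm:all} is necessary. We have also not optimized the constants or logarithms, and we report no experiments.

\appendix
\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:universal}]
We compare the sums term by term. The $i$-th term of $c\,d(c)$ is at most $\min\{c_i,c\}$, and that of $c\,N(c)$ is at most $\min\{c_i,\sqrt{cc_i}\}$. The $i$-th term of $f(c)\,\tr(A^{-1}C)$ is $c_if(c)/f(c_i)$. If $c_i\le c$, this is at least $c_i$. If $c_i>c$, it is at least $c$ for admissible $A$ and at least $\sqrt{cc_i}$ for mild $A$. This proves the two inequalities.

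The first of them gives $\|W^\star\|_{A^\circ}^2\le\|W^\star\|_A^2\,\tr(A^{-1}C)$. Since $d(c_i)\ge i/2$, we also have $\tr((A^\circ)^{-1}C)=\sum_i1/d(c_i)\le2(1+\ln n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
We have $8\le R=O(\log2\nu)$, which gives the claims on cost. Let $h\ge\lambda$ be an eigenvalue of $H$. Then $(h-\lambda)/\sqrt h\le\bE[v^\top H^{-1/2}v]\le\nu\sqrt\lambda$, so $\sqrt h\le2\nu\sqrt\lambda$. Put $s_0=\sqrt{\alpha hR}$. The choice of parameters gives
\begin{equation}\label{eq:params}
\omega^2\le\alpha h~,\qquad\omega\le s_0\le1~,\qquad\gamma_{R-1}\le2\omega~.
\end{equation}

\emph{Step 1: the error as a convolution.}
Let $z^\star=H^{-1}g$, $e_t=z_t-z^\star$ and $\xi_t=(v_tv_t^\top-\bE[vv^\top])z_t$. Then $y_t=He_t+\xi_t$, and the $\xi_t$ are martingale differences. Continue the recursion for all $t$, and write $\hat z=\sum_tz_t\zeta^t$ for the formal generating function, and likewise for the other sequences. The updates give $\hat z=-\Phi\hat y$, where, with $w=(1-\zeta)/(1+\zeta)$,
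\[
\Phi=\frac{\alpha\zeta}{1-\zeta}\sum_k\frac1{1-\zeta+\gamma_k(1+\zeta)}
=\frac{\alpha(1-w^2)}{4w}\sum_k\frac1{w+\gamma_k}~.
\]
Thus $(I+\Phi H)\hat e=-z^\star/(1-\zeta)-\Phi\hat\xi$. Define
\[
B_h=\frac1{(1-\zeta)(1+h\Phi)}=\sum_{t\ge0}\beta_t(h)\zeta^t,\qquad
\Psi_h=\frac{h\Phi}{1+h\Phi}=\sum_{t\ge1}\psi_t(h)\zeta^t~.
\]
Comparing coefficients,
\begin{equation}\label{eq:conv}
e_t=-\beta_t(H)z^\star-\sum_{t'<t}H^{-1}\psi_{t-t'}(H)\,\xi_{t'}~.
\end{equation}

\emph{Step 2: stability.}
The closed unit disc in $\zeta$ corresponds to $\mathrm{Re}\,w\ge0$ together with $w=\infty$. We have
\[
w(1+h\Phi)=\Big(1-\frac{s_0^2}4\Big)w+\frac{\alpha h}4\sum_k\Big(\gamma_k+\frac{1-\gamma_k^2}{w+\gamma_k}\Big).
\]
This function has positive real part when $\mathrm{Re}\,w\ge0$, and it grows linearly at infinity. Since $1-\zeta=2w/(1+w)$, the rational functions $B_h$ and $\Psi_h$ have no poles in the closed disc. On the unit circle $w=\mathrm{i}s$ with $s$ real, and Parseval's identity reads
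\begin{equation}\label{eq:parseval}
\sum_t\psi_t(h)^2=\frac2\pi\int_0^\infty\frac{|\Psi_h|^2}{1+s^2}\,ds~,\qquad
\sum_t\beta_t(h)^2=\frac1{2\pi}\int_0^\infty\frac{ds}{s^2|1+h\Phi|^2}~.
\end{equation}

\emph{Step 3: the two integrals.}
For $s>0$,
\[
h\Phi=-\frac{\alpha h(1+s^2)}{4s}\sum_k\frac{s+\mathrm{i}\gamma_k}{s^2+\gamma_k^2}~.
\]
Suppose $s\le1$, and let $\gamma$ be the smallest $\gamma_k$ that is at least $s$. All terms of the sum have positive imaginary part, and the term of $\gamma$ has imaginary part at least $1/(2\gamma)$. Every term has modulus at most $2/\gamma$, because either $\gamma_k\ge\gamma$ or $s>\gamma/2$. Hence
\begin{equation}\label{eq:sector}
|1+h\Phi|\ge|\mathrm{Im}\,h\Phi|\ge\max\Big\{\frac{|h\Phi|}{4R},\ \frac{\alpha h}{8s\gamma}\Big\}\qquad(0<s\le1).
\end{equation}
In particular, $|\Psi_h|\le4R$ for $s\le s_0$. For $s\ge s_0$ we have $|h\Phi|\le s_0^2(1+s^2)/(4s^2)\le1/2$. There, $|\Psi_h|\le2|h\Phi|\le1$, and so $|\Psi_h|^2/(1+s^2)\le s_0^2/(2s^2)$. By \eqref{eq:parseval},
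\begin{equation}\label{eq:psi}
\sum_t\psi_t(h)^2\le\frac2\pi\Big(16R^2+\frac12\Big)s_0\le11R^{5/2}\sqrt{\alpha h}~.
\end{equation}
For all $s>0$, $|1+h\Phi|^{-1}=|1-\Psi_h|\le5R$. For $s\le\omega$ we have $\gamma\le\max\{2s,\gamma_{R-1}\}\le2\omega$, so \eqref{eq:params} and \eqref{eq:sector} give $s|1+h\Phi|\ge\omega/16$. Splitting the second integral at $\omega$,
\begin{equation}\label{eq:beta}
\sum_t\beta_t(h)^2\le\frac{256+25R^2}{2\pi\omega}\le\frac{7R^2}\omega\le\frac K{10}~.
\end{equation}

\emph{Step 4: closing the loop.}
A variance is at most the corresponding second moment. Therefore
\[
\bE[\xi_t^\top H^{-1/2}\xi_t]\le\bE[(v_t^\top H^{-1/2}v_t)(v_t^\top z_t)^2]\le\nu\sqrt\lambda\;\bE\|z_t\|_H^2~.
\]
Let $S=\sum_{t<K}\bE\|e_t\|_H^2$. The terms of \eqref{eq:conv} are orthogonal in $L^2$. Using \eqref{eq:psi}, \eqref{eq:beta} and $11R^{5/2}\nu\sqrt{\alpha\lambda}=1/20$, we obtain
\[
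S\le\frac K{10}\|z^\star\|_H^2+\frac1{20}\sum_{t<K}\bE\|z_t\|_H^2
\le\frac K{10}\|z^\star\|_H^2+\frac1{10}\big(S+K\|z^\star\|_H^2\big).
\]
Since $v$ is bounded, $S$ is finite, and so $S/K\le\frac29\|z^\star\|_H^2$. The first claim follows by convexity.

By \eqref{eq:conv}, $\bE\bar z=Pg$ with $P=\big(I-\frac1K\sum_{t<K}\beta_t(H)\big)H^{-1}$, which is a function of $H$. Jensen's inequality gives $\|(P-H^{-1})g\|_H\le\frac12\|g\|_{H^{-1}}$. Applying this to the eigenvectors of $H$ yields the bounds on $P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
It suffices to consider one eigenvalue $c\le\lambda_0$ and the sum $\sum_{l\le j}\sqrt{\lambda_l}/(c+\lambda_l)$. Put $c'=\max\{c,\lambda_j\}$, so that $c'\le c+\lambda_j\le2c'$. Some $l\le j$ has $c'\le\lambda_l<4c'$. Its term is at least $1/(2\sqrt{\lambda_l})\ge1/(4\sqrt{c'})$, which gives the lower bound.

The terms with $\lambda_l\ge c'$ are at most $\lambda_l^{-1/2}$, so they sum to at most $2/\sqrt{c'}$. Terms with $\lambda_l<c'$ occur only when $c'=c$. They are at most $\sqrt{\lambda_l}/c$, so they also sum to at most $2/\sqrt{c'}$. Finally, $4\sqrt2\le6$.
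\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pre}]
We show by induction that, for all $i$,
\begin{equation}\label{eq:inv}
x_i^\top H_j^{-1}x_i\le s_j(x_i)\le108\,x_i^\top H_j^{-1}x_i~.
\end{equation}
By homogeneity, this then holds for rescaled examples too. For $j=0$ it follows from $\lambda_0I\preceq H_0\preceq2\lambda_0I$. Assume it for $0,\ldots,j$, and condition on the earlier stages.

\emph{The scalars.}
Since $2^{j-l}=\sqrt{\lambda_l/\lambda_j}$, Lemma~\ref{lem:dyadic} shows that every multiple $x$ of an example satisfies
\begin{equation}\label{eq:r}
\tfrac14\,x^\top H_j^{-1/2}x\le\sqrt{\lambda_j}\,r_j(x)\le648\,x^\top H_j^{-1/2}x~.
\end{equation}
Averaging \eqref{eq:inv} and \eqref{eq:r} over the training set proves the first assertion. Note also that $\hat d_j\ge d(\lambda_0)\ge1/2$.

\emph{The subsample.}
We use the matrix Chernoff bound \cite[Theorem 1.1]{tropp} in the following form. The average of $M$ independent positive semidefinite $n\times n$ matrices, each with mean $I$ and norm at most $B$, lies between $\frac12I$ and $\frac32I$ with probability at least $1-2ne^{-M/(10B)}$.

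We have $\bE[\tilde x\tilde x^\top]=C$ and $\tilde x^\top H_j^{-1}\tilde x\le s_j(\tilde x)=\hat d_j$. Apply the bound to $H_j^{-1/2}(\tilde x\tilde x^\top+\lambda_jI)H_j^{-1/2}$ with $B=\hat d_j+1\le3\hat d_j$. Except with probability $2ne^{-b/30}$,
\begin{equation}\label{eq:sparse}
\tfrac12H_j\preceq\tilde H_j:=C_j+\lambda_jI\preceq\tfrac32H_j~.
\end{equation}
Condition on such a subsample.

\emph{The solver.}
By construction $\bE[vv^\top]=C_j$ and $r_j(v)=\bar r_j\ge\hat d_j$, so $\nu=6\bar r_j\ge1$. The square root is operator monotone, so \eqref{eq:sparse} and \eqref{eq:r} give
\[
v^\top\tilde H_j^{-1/2}v\le\sqrt2\,v^\top H_j^{-1/2}v\le6\bar r_j\sqrt{\lambda_j}~.
\]
Thus Lemma~\ref{lem:solve} applies with $H=\tilde H_j$. Its matrix $P_j$ lies between $\frac13H_j^{-1}$ and $3H_j^{-1}$, and by the triangle inequality in $L^2$,
\[
\bE\|\cS_j(G)\|_{P_j^{-1}}^2\le2\,\bE\|\cS_j(G)\|_{\tilde H_j}^2\le\tfrac92\|G\|_{\tilde H_j^{-1}}^2\le9\|G\|_{P_j}^2~.
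\]
This is the third assertion.

For the second, \eqref{eq:r} gives $\bar r_j\le648\,\tr(C_jH_j^{-1/2})/\sqrt{\lambda_j}$. Evaluate the trace in an eigenbasis of $C$. If $c_i>\lambda_j$, the $i$-th diagonal entry of $C_j$ is at most $2c_i$, by \eqref{eq:sparse}. If $c_i\le\lambda_j$, then $(\lambda_j(c_i+\lambda_j))^{-1/2}\le\sqrt2/(c_i+\lambda_j)$. Also $\tr(C_jH_j^{-1})\le\hat d_j$. Hence
\[
\bar r_j\le648\big(2N(\lambda_j)+\sqrt2\,\hat d_j\big)=O(\hat N_j)~.
\]
If stage $j\ge1$ is reached, then $N(\lambda_j)\le4N(\lambda_{j-1})\le16\hat N_{j-1}<16T$. So $\hat N_j=O(T)$, and the cost bounds of Lemma~\ref{lem:solve} give the second assertion.

\emph{The next scores.}
The vector $g$ is centered Gaussian with covariance $\tilde H_j$. Let $w_a^\star=\tilde H_j^{-1}g$, so that $\bE\|w_a^\star\|_{\tilde H_j}^2=n$. By Lemma~\ref{lem:solve}, each repetition divides $\bE\|w_a-w_a^\star\|_{\tilde H_j}^2$ by at least $4$. By Markov's inequality, all $b$ final errors $\|w_a-w_a^\star\|_{\tilde H_j}$ are at most $1/4$, except with probability $16bn4^{-b}$.

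Put $\sigma_i^2=x_i^\top\tilde H_j^{-1}x_i$. For fixed $i$, the numbers $\inner{w_a^\star,x_i}$ are independent centered Gaussians of variance $\sigma_i^2$. Except with probability $2me^{-\Omega(b)}$, their root mean square lies in $[\frac34\sigma_i,\frac54\sigma_i]$ for every $i$. By Cauchy--Schwarz, $|\inner{w_a-w_a^\star,x_i}|\le\sigma_i/4$. Therefore $6\sigma_i^2\le s_{j+1}(x_i)\le54\sigma_i^2$. Since $\frac12H_{j+1}\preceq\tilde H_j\preceq6H_{j+1}$, this proves \eqref{eq:inv} for $j+1$. For large $\kappa$, the failure probabilities of the $O(\log T)$ stages sum to at most $\delta$.

\emph{Cost.}
Each $s_j$ is described by at most $b$ vectors and is evaluated in time $O(bn)$. One pass over the data computes $\hat d_j$. A second pass draws $X_j$, by comparing running sums of scores with $m_j$ sorted uniform thresholds. We have $m_j=O(b\min\{n,T\})$, so the indices and weights take $\tO(n)$ memory. Computing these weights, multiplying a vector by $C_j$, and calling $\cS_j$ on a vector each take $\tO(Tn)$ time. There are $b^2$ such products and calls per stage.
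\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $g^\star=\nabla\ell^\mu(a)$. By optimality in the definition of $\ell^\mu$, it is a subgradient of $\ell$ at $a-\mu g^\star$. Monotonicity of the subdifferential gives $\inner{g_s-g^\star,\bar g_{s-1}-g^\star}\le0$. Expanding $s(\bar g_s-g^\star)=(s-1)(\bar g_{s-1}-g^\star)+(g_s-g^\star)$ and using $\|g_s-g^\star\|\le2\rho$, we get by induction
\begin{equation}\label{eq:avg}
\|\bar g_s-g^\star\|^2\le4\rho^2/s~.
\end{equation}
Hence $\|\bar g_{2^k}-\bar g_{2^{k-1}}\|^2\le25\rho^22^{-k}$ and $\bE\|\hat g\|^2\le2\rho^2+50q\rho^2$. The expected number of subgradients is at most $1+\sum_{k\le q}2^{-k}2^k=q+1$.

The expectation of $\hat g$ telescopes to $\bar g_M$, where $M=2^q\ge16T^2$. The upper inequality follows from the smoothness of $\ell^\mu$, from \eqref{eq:avg}, and from
\[
\inner{g^\star-\bar g_M,a'-a}\le\frac{\|a'-a\|^2}{2\mu}+\frac{2\mu\rho^2}M~.
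\]

For the lower inequality, note that $\ell(a-\mu\bar g_{s-1})\ge\ell^\mu(a)-\frac\mu2\|\bar g_{s-1}\|^2$. By convexity, for every $u$,
\[
\ell(u)\ge\ell^\mu(a)+\inner{g_s,u-a}+\mu\Big(\inner{g_s,\bar g_{s-1}}-\tfrac12\|\bar g_{s-1}\|^2\Big).
\]
The expression in parentheses equals $\frac s2\|\bar g_s\|^2-\frac{s-1}2\|\bar g_{s-1}\|^2-\frac1{2s}\|g_s-\bar g_{s-1}\|^2$. Averaging over $s\le M$,
\[
\ell(u)\ge\ell^\mu(a)+\inner{\bar g_M,u-a}+\frac\mu2\|\bar g_M\|^2-\frac{2\mu\rho^2(1+\ln M)}M~.
\]
The subtracted term is at most $4\mu\rho^2/\sqrt M\le\epsilon_0$. To finish, add $\|u-a'\|^2/(2\mu)$ to both sides and minimize each side over $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Let $F(W)=\frac1m\sum_i\ell_i^\mu(Wx_i)$, and put
\[
M=\Big(\sum_j\pi_j^2\eta_jP_j\Big)^{-1},\qquad
V=156\,q\rho^2\sum_j\pi_j\eta_j\frac{\hat d_j}{\hat N_j}~,\qquad a_t=\frac{t(t+1)}2~.
\]
Fix $t$ and condition on the earlier iterations. The mean $D=\bE[G\mid j]$ does not depend on $j$. Averaging Lemma~\ref{lem:smooth} over the examples gives, for all $W$,
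\begin{equation}\label{eq:oracle}
-\epsilon_0\le F(W)-F(Y_t)-\inner{D,W-Y_t}\le\frac1\mu\|W-Y_t\|_C^2+\epsilon_0~.
\end{equation}
One sample satisfies $\bE\|\hat gx_i^\top\|_{P_j}^2\le52q\rho^2\,\tr(P_jC)\le156q\rho^2\hat d_j$. Therefore
\[
\bE[\|G\|_{P_j}^2\mid j]\le\|D\|_{P_j}^2+156q\rho^2\hat d_j/\hat N_j~.
\]
Write $\Gamma=\sum_j\pi_j\eta_j\|D\|_{P_j}^2$. Given $j$, the solver is independent of $G$. Taking expectations over $j$ as well, Lemma~\ref{lem:pre} yields
\begin{equation}\label{eq:moments}
\bE\inner{D,\Delta}=\Gamma~,\qquad\bE[\pi_j\Delta]=DM^{-1},\qquad
\bE\big[\eta_j^{-1}\|\Delta\|_{P_j^{-1}}^2\big]\le9(\Gamma+V)~.
\end{equation}

We now derive three inequalities. First, $C\preceq3P_j^{-1}$ and $\eta_j\le\mu/54$, so $\frac1\mu\bE\|\Delta\|_C^2\le\frac12(\Gamma+V)$. By the upper bound in \eqref{eq:oracle},
\begin{equation}\label{eq:one}
\bE F(W_t)\le F(Y_t)-\tfrac12\Gamma+\tfrac12V+\epsilon_0~.
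\end{equation}
Second, $M\preceq(\pi_j^2\eta_jP_j)^{-1}$ for each $j$, so $\bE\|\pi_j\Delta\|_M^2\le9(\Gamma+V)$. Expanding the square and using \eqref{eq:moments},
\begin{equation}\label{eq:two}
9\,\bE\|Z_t-U\|_M^2\le9\|Z_{t-1}-U\|_M^2-t\inner{D,Z_{t-1}-U}+\frac{t^2}4(\Gamma+V)~.
\end{equation}
Third, apply the lower bound in \eqref{eq:oracle} at $W_{t-1}$ and at $U$, with weights $a_{t-1}$ and $t$. Since $a_tY_t=a_{t-1}W_{t-1}+tZ_{t-1}$,
\begin{equation}\label{eq:three}
a_tF(Y_t)\le a_{t-1}F(W_{t-1})+tF(U)+t\inner{D,Z_{t-1}-U}+a_t\epsilon_0~.
\end{equation}

Let $\mathcal E_t=a_t(F(W_t)-F(U))+9\|Z_t-U\|_M^2$. Multiply \eqref{eq:one} by $a_t$ and add \eqref{eq:two} and \eqref{eq:three}. As $t^2/4\le a_t/2$, the coefficient of $\Gamma$ is nonpositive, and
\[
\bE\,\mathcal E_t\le\mathcal E_{t-1}+a_t(V+2\epsilon_0)~.
\]
Take total expectations, sum over $t$, and divide by $a_T\ge T^2/2$:
\begin{equation}\label{eq:final}
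\bE F(W_T)-F(U)\le\frac{18\|U\|_M^2}{T^2}+TV+2\mu\rho^2~.
\end{equation}

It remains to insert the parameters. From $\hat N_0=1$ and $\hat N_j\ge2^j$ we get $1/(2\hat N_j)\le\pi_j\le1/\hat N_j$. Consequently,
\[
T\pi_j\eta_j\frac{\hat d_j}{\hat N_j}\le\frac\mu{54}~,\qquad
T^2\pi_j^2\eta_j\ge\frac\mu{216}\left(\frac{\hat d_j}T+\frac{\hat N_j^2}{T^2}\right)^{-1}.
\]
The first inequality gives $TV\le3q(J+1)\mu\rho^2=O(\mu\rho^2\log^2T)$. The second, with $P_j\succeq\frac13H_j^{-1}$, gives $M/T^2\preceq648\,\hat\Theta/\mu$. The lemma follows from \eqref{eq:final} and $F\le L\le F+\mu\rho^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:pre} covers the preprocessing. An iteration that draws $j$ takes $\tO(\hat N_jpn)$ operations and $O(q\hat N_j)$ subgradients in expectation. Since $\sum_j\pi_j\hat N_j\le J+1$, the claimed expected costs follow. The mini-batch is accumulated one example at a time, so the memory is $\tO(pn)$.

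Call an eigenvalue $c$ of $C$ \emph{active} if $c\ge\lambda_J$ and $\theta(c)<c$. Let $\Pi$ project onto the active eigenspaces, and let $U=W\Pi$. Both $\Theta$ and $\hat\Theta$ are functions of $C$.

For an active $c$, choose $j\le J$ with $c\le\lambda_j<4c$. By Lemma~\ref{lem:pre} and the monotonicity of $d$ and $N$, the corresponding eigenvalue of $\hat\Theta$ is at most
\[
(c+\lambda_j)\left(\frac{\hat d_j}T+\frac{\hat N_j^2}{T^2}\right)
\le O(c)\left(\frac{d(c)}T+\frac{N(c)^2}{T^2}\right)=O(\theta(c))~.
\]
Hence $\|U\|_{\hat\Theta}^2=O(\|W\|_\Theta^2)$.

For an inactive $c$, either $\theta(c)=c$, or $c<\lambda_J$ and $N(c)\ge\hat N_J/648\ge T/648$. In both cases $c=O(\theta(c))$, so $\|W-U\|_C^2=O(\|W\|_\Theta^2)$. By the Lipschitz property and Cauchy--Schwarz,
\[
L(U)-L(W)\le\rho\|W-U\|_C\le\mu\rho^2+\frac{\|W-U\|_C^2}{4\mu}~.
\]
Adding this to the bound of Lemma~\ref{lem:outer} completes the proof.
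\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Theorem~\ref{thm:main} bounds the error by $O(\rho\log T)\,\|W^\star\|_\Theta$, so it suffices to bound $\theta$ on the spectrum of $C$. By \eqref{eq:dN},
\[
\theta(c)\le\frac{2c\,N(c)}T\qquad\text{and}\qquad
\theta(c)\le\frac{c\,d(c)}T+\frac{\tr(C^{1/2})^2}{T^2}~.
\]
For the left inequality, consider the cases $N(c)\le T$ and $N(c)>T$ separately. Together with Lemma~\ref{lem:universal}, the left inequality gives the first part and the right one gives the second.

Suppose that $i^2c_i$ is nondecreasing, and let $c=c_r$. For $i\le r$, the $i$-th term of $N(c)$ is at most $\sqrt{c_i/c_r}\le r/i$, while that of $d(c)$ is at least $1/2$. For $i>r$, the $i$-th term of $N(c)$ is at most $\sqrt2$ times that of $d(c)$. So $N(c)\le2(1+\ln n)\,d(c)$ and $\theta(c)\le4(1+\ln n)\,c\,d(c)/T$. Lemma~\ref{lem:universal} now gives the third part.
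\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Define $A^{-1}=\sum_{j\le J}\sqrt{\lambda_j}\,P_j$. Lemmas~\ref{lem:dyadic} and~\ref{lem:pre} give the bounds on $A$. The bound on $\lambda_J$ follows from $T\le\hat N_J\le648\,\tau/\sqrt{\lambda_J}$.

Since $\tau\ge\sqrt{\lambda_0}$, the numbers $\sqrt{\lambda_j}/(2\tau)$, $j\le J$, sum to at most $1$. Draw $j$ with these probabilities, and output $\Delta=0$ with the remaining probability. Given $j$, let $G$ be the average of $\lceil\tau/\sqrt{\lambda_j}\rceil$ independent uniformly drawn terms $g_ix_i^\top$, and output $\Delta=2\tau\,\cS_j(G)$. Then $\bE\Delta=DA^{-1}$. The expected time is $\tO(pn)$, because $\hat N_j=O(\tau/\sqrt{\lambda_j})$.

For every $U$ we have $\inner{D,U}\le\rho\|U\|_C$, and so $\|D\|_{C^{-1}}\le\rho$. With \eqref{eq:dN},
\[
\bE[\|G\|_{P_j}^2\mid j]\le3\rho^2+3\rho^2d(\lambda_j)\frac{\sqrt{\lambda_j}}\tau\le6\rho^2~.
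\]
Finally, $A\preceq P_j^{-1}/\sqrt{\lambda_j}$, and therefore
\[
\bE\|\Delta\|_A^2\le\sum_{j=0}^J\frac{\sqrt{\lambda_j}}{2\tau}\cdot\frac{4\tau^2}{\sqrt{\lambda_j}}\cdot9\cdot6\rho^2=108(J+1)\rho^2\tau~.\qedhere
\]
\end{proof}

\end{document}
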